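\documentclass[10pt]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\hS}{\hat{\mathbf{S}}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\mathsf{T}}

\title{NODE-WISE STABILITY OF GRAPH NEURAL NETWORKS:\\ AN EXACT LAW INDEPENDENT OF DEPTH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph neural networks (GNNs) are often given bounded data, such as ratings, and read at a single node. Their stability to relative perturbations of the graph, however, is measured in the Euclidean norm, which says little about any one node of a large graph. In this paper, we determine how far the output at a node can move when every edge weight changes by a factor between $e^{-\eps}$ and $e^{\eps}$. We consider all GNNs with normalized Lipschitz activations whose Laplacian filters preserve the signal range $[-1,1]$ on every graph, and we show that these filters are exactly the signed averages of heat kernels. We prove that the largest possible change, over all such GNNs and all graphs with $N$ nodes, is $(2+o(1))\erf(\eps\sqrt{\log N}/4)$ as $N\to\infty$, uniformly in $\eps$. The upper bound is explicit for every $N$ and does not depend on the depth, the width or the degrees. The lower bound is attained by one linear filter under an edge dilation. Thus, in the worst case, any number of nonlinear layers is asymptotically as stable as a single diffusion.
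\end{abstract}

\section{Introduction}\label{sec:intro}

Many problems on network data ask for a prediction at one node. A recommendation system, for instance, represents a user's ratings as a signal on a graph of movies and predicts the rating of one movie \cite{GBR19}. Each entry of this signal lies in a fixed range, while its energy can grow with the number of nodes $N$. The edge weights are estimated from data and are known only up to some relative error.

Graph neural networks (GNNs) process such signals by alternating graph filters and pointwise nonlinearities. Gama, Bruna and Ribeiro \cite{GBR19,GBR20} proved that a relative perturbation of size $\eps$ changes a GNN with $L$ layers of integral Lipschitz filters by at most a constant times $\sqrt{N}L\eps$, to first order and in the Euclidean operator norm. Their experiments, on the other hand, read the output at a single node. For an input with entries in $[-1,1]$, the theorem bounds the change at that node by a multiple of $NL\eps$. Even a Euclidean bound free of $N$ and $L$ would only give $\sqrt{N}\eps$. This leaves open how much one prediction can actually change.

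In this paper, we answer this question for the graph Laplacian. We first show that both hypotheses of \cite{GBR19}, on the perturbation and on the filters, need to be replaced by node-wise counterparts. Then, we prove that under these counterparts the worst change at a node is
\begin{equation}\label{eqn:law}
(2+o(1))\,\erf\Big(\frac{\eps\sqrt{\log N}}{4}\Big),\qquad \text{where } \erf(a)=\frac{2}{\sqrt{\pi}}\int_0^a e^{-t^2}dt,
\end{equation}
whatever the depth and width of the GNN. In particular, the optimal stability constant is asymptotic to $\sqrt{(\log N)/\pi}$. Depth drops out because the proof follows a potential, evaluated on the nominal and perturbed features together, that no layer can increase.

The Euclidean theory includes bounds in terms of edge edits \cite{Kenlay21}, bounds for random signals \cite{Zhang25} and the design of filters with a small integral Lipschitz constant \cite{Schmidt26}. Node-level bounds for message passing have been obtained layer by layer, with constants that depend on the degrees and the depth \cite[App.~C.7]{Noisy26}. For a single linear diffusion, our question concerns the total variation distance between two Markov chains. There, classical bounds that are uniform in time involve the mixing rate \cite{Mitrophanov03}, and reweightings slightly above the scale $1/\sqrt{\log N}$ are known to be able to change the order of the mixing time \cite[Remarks 1.10 and 1.11]{HermonPeres}. The closest upper bounds are the response inequalities of stochastic thermodynamics \cite{Ptaszynski24,Kwon24}. These control the first-order response of a steady state to symmetric changes of its rates by the square root of the entropy produced, which suggests the order $\eps\sqrt{\log N}$ for one diffusion. Our contribution is the exact profile \eqref{eqn:law} and its validity for nonlinear networks of any depth.

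In Sec.~\ref{sec:filters} we identify the perturbations and the filters suited to node-wise stability. In Sec.~\ref{sec:GNN} we give the upper bound for GNNs, and in Sec.~\ref{sec:worst} we show that it is asymptotically exact. Sec.~\ref{sec:conclusions} concludes. All proofs are in the appendices.

\section{Node-Wise Stability of Graph Filters}\label{sec:filters}

Consider an undirected graph with $N$ nodes and edge weights $w_{ij}=w_{ji}\ge 0$. The graph shift operator (GSO) is its Laplacian,
\[
[\bS\bx]_i=\sum_{j}w_{ij}(x_i-x_j).
\]
A filter with frequency response $h$ maps the signal $\bx\in\mathbb{R}^N$ to $h(\bS)\bx$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\bx\|_\infty$ for the largest absolute entry of a signal, over all of its features. Logarithms are natural unless a base is shown. We keep the node labels fixed, since relabelings are accounted for by permutation equivariance \cite[Thm.~3]{GBR19}.

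In \cite{GBR19}, a \emph{relative perturbation} is a GSO $\hS=\bS+\bE\bS+\bS\bE$, and its size is $\|\bE\|$. A filter is \emph{integral Lipschitz} with constant $C$ if $|h|\le1$ and
\[
\tfrac12|\lambda_1+\lambda_2|\,|h(\lambda_2)-h(\lambda_1)|\le C|\lambda_2-\lambda_1|\qquad\text{for all }\lambda_1,\lambda_2 .
\]
Each of these two notions is too weak to protect a single node.

\begin{proposition}[Failure of the spectral conditions]\label{prop:failure}
\leavevmode
\begin{enumerate}
\item[(a)] For odd $N\ge3$ there are Laplacians $\bS$ and $\hS=\bS+\bE\bS+\bS\bE$ with $\|\bE\|\le N^{-1/2}$, and a signal with $\|\bx\|_\infty=1$, such that $\|e^{-\hS}\bx-e^{-\bS}\bx\|_\infty\ge e^{-1}-O(N^{-1/2})$.
\item[(b)] Let $\bS$ be the Laplacian of the unweighted complete binary tree of odd depth. There are an entire integral Lipschitz filter with $C=1$ and a signal with $\|\bx\|_\infty=1$ such that, at the root $i$,
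\[
\frac{d}{d\eps}\big[h(e^{\eps}\bS)\bx\big]_i\Big|_{\eps=0}\ \ge\ \frac{\sqrt N}{3\log_2(N+1)} .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:failure}.
\end{proof}

\noindent Part (a) uses the heat kernel and a perturbation that rewires one node. Part (b) uses an edge dilation and a filter that gathers the signal from the whole graph at one node. To exclude the first effect, we measure the relative error on each edge.

\begin{definition}[Reweighting]\label{def:reweighting}
A Laplacian $\hS$ with weights $\hat w_{ij}$ is an \emph{$\eps$-reweighting} of $\bS$ if $e^{-\eps}w_{ij}\le\hat w_{ij}\le e^{\eps}w_{ij}$ for all $i,j$.
\end{definition}

\noindent Every edge may change, each by a different factor. A reweighting is a relative perturbation of size at most $(e^\eps-1)/2$. Indeed, $\pm(\hS-\bS)\preceq(e^\eps-1)\bS$, and $\bE=\int_0^\infty e^{-t\bS}(\hS-\bS)e^{-t\bS}dt$ solves $\bE\bS+\bS\bE=\hS-\bS$.

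To exclude the second effect, recall that $|h|\le1$ means that the filter does not increase the energy of a signal on any graph. The node-wise counterpart is that it does not increase the largest entry. This requirement leads to the following class.

\begin{definition}[Diffusion filter banks]\label{def:diffusion}
The filters $h^1,\dots,h^F$ form a \emph{diffusion bank} if there are real signed measures $\mu^g$ on $[0,\infty)$ such that
\begin{equation}\label{eqn:bank}
h^g(\lambda)=\int_{[0,\infty)}e^{-t\lambda}\,d\mu^g(t)\quad\text{for }\lambda\ge0,\qquad \sum_{g=1}^F|\mu^g|\big([0,\infty)\big)\le1 .
\end{equation}
We call the sum in \eqref{eqn:bank} the \emph{gain} of the bank.
\end{definition}

\begin{theorem}[Range-preserving filters]\label{thm:filters}
Let $h^1,\dots,h^F$ be real functions that are continuous on $[0,\infty)$ and smooth on $(0,\infty)$. The inequality
\begin{equation}\label{eqn:range}
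\Big\|\sum_g h^g(\bS)\bx^g\Big\|_\infty\le\max_g\|\bx^g\|_\infty
\end{equation}
holds for all Laplacians, of all sizes, and all signals if and only if the filters form a diffusion bank.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:filters}.
\end{proof}

\noindent Theorem~\ref{thm:filters} shows that Def.~\ref{def:diffusion}, which is the unit ball of the Hille--Phillips calculus \cite{HillePhillips}, is forced by range preservation. It contains the identity, the heat kernels, the PageRank filters $\alpha/(\alpha+\lambda)$, the high-pass filters $(1-e^{-t\lambda})/2$ and the wavelets $(e^{-t\lambda}-e^{-2t\lambda})/2$. All diffusion filters are integral Lipschitz on $[0,\infty)$ with $C=1/2$, because $2e^{-m}\sinh d\le d/m$ for $0<d\le m$.

\section{Node-Wise Stability of Graph Neural Networks}\label{sec:GNN}

A GNN $\Phi(\bS,\bx)$ maps the input features $\bx_0^g=\bx^g$ to the output features $\bx_L^f$ through the layers
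\begin{equation}\label{eqn:GNN}
\bx_\ell^f=\sigma_\ell^f\Big(\sum_{g=1}^{F_{\ell-1}}h_\ell^{fg}(\bS)\,\bx_{\ell-1}^g\Big),\qquad f=1,\dots,F_\ell,\quad \ell=1,\dots,L .
\end{equation}
The activations $\sigma_\ell^f$ act pointwise, are Lipschitz with constant $1$, and vanish at $0$. They need not be monotone. Examples are the ReLU, $\tanh$, the absolute value and the identity. We call $\Phi$ a \emph{diffusion GNN} if $\{h_\ell^{fg}\}_g$ is a diffusion bank for each $\ell$ and $f$. Skip connections and biases are included, provided their absolute weights are counted in the gain, since a feature can be copied from layer to layer and an input feature can be constant.

\begin{theorem}[Node-wise stability of GNNs]\label{thm:GNN}
Let $\hS$ be an $\eps$-reweighting of a Laplacian $\bS$ on $N$ nodes, with $0<\eps\le4$. Let $\Phi$ be a diffusion GNN of any depth and width, and let $\|\bx\|_\infty\le1$. Denote by $\by$ and $\hat\by$ the same output feature of $\Phi(\bS,\bx)$ and $\Phi(\hS,\bx)$. Then, for every $r\ge0$,
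\begin{equation}\label{eqn:tail}
\#\Big\{i:\ |y_i-\hat y_i|>2\erf\Big((2+r)\sinh\frac{\eps}{4}\Big)\Big\}\ <\ Ne^{-r^2}.
\end{equation}
In particular,
\begin{equation}\label{eqn:main}
\big\|\Phi(\bS,\bx)-\Phi(\hS,\bx)\big\|_\infty\ \le\ 2\erf\Big(\big(2+\sqrt{\log N}\big)\sinh\frac{\eps}{4}\Big).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:GNN}.
\end{proof}

\noindent Theorem~\ref{thm:GNN} says that GNNs built from range-preserving filters are stable at every node, with no further condition. For $\eps\le1$, the right side of \eqref{eqn:main} is at most $0.58(2+\sqrt{\log N})\eps$. On a graph with $1{,}582$ nodes, the size reported in \cite{GBR19}, no output moves by more than $2.8\eps$. By \eqref{eqn:tail}, on a graph of any size, each output feature moves by at most $2.5\eps$ at $99\%$ of the nodes. If the input is bounded by $R$ and the gains of layer $\ell$ by $B_\ell$, rescaling the features and activations gives the same bounds multiplied by $RB_1\cdots B_L$, which is also the bound on the output itself.

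The proof rests on one function of two variables. For $x,y\in(-1,1)$ let $a=\erf^{-1}x$ and $b=\erf^{-1}y$. Set $c=\cosh(\eps/2)$, $s=\sinh(\eps/2)$ and $G(u)=\int_0^ue^{t^2}dt$, and define $\Psi$ by
\begin{equation}\label{eqn:Psi}
\Psi(0,0)=0,\qquad \frac{\partial\Psi}{\partial x}=G\Big(\frac{ca-b}{s}\Big),\qquad \frac{\partial\Psi}{\partial y}=G\Big(\frac{cb-a}{s}\Big).
\end{equation}
The \emph{potential} of a pair of signals is
\[
V_\eps(\bx,\by)=\frac1N\sum_{i=1}^N\Psi(x_i,y_i).
\]
It does not increase when $\bx$ diffuses on $\bS$ while $\by$ diffuses on $\hS$, nor when both pass through an activation, and it is even and convex. It starts at order $\eps$, because the two inputs are equal. Since $\Psi$ grows very fast away from the diagonal, the two outputs have to be close at every node. Informally, a diffusion can separate the two signals only by smoothing them, and later layers cannot restore the variation that was spent.

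The function $\Psi$ is modeled on the Gaussian noise stability function used by Mossel and Neeman to prove Borell's theorem \cite[Lemma~2.1]{MosselNeeman}. Up to normalization, \eqref{eqn:Psi} is the gradient of their function with the correlation continued to the value $c>1$. Convex functionals that decrease along two different heat flows are an established tool for reaction--diffusion systems \cite{HarauxYoukana} and in harmonic analysis \cite{CarbonaroDragicevic}. Here the functional must also decrease under every activation, and grow fast enough to give the exact constant.

Filters with finitely many taps do not preserve the range on all graphs unless they are constant, but they can do so under a bound on the degrees. For them, the same result holds with a larger constant.

\begin{theorem}[GNNs with finitely many taps]\label{thm:taps}
Let $\hS$ be an $\eps$-reweighting of $\bS$ with $0<\eps\le1/10$, and let both graphs have weighted degrees at most $D$. Suppose that the filters in \eqref{eqn:GNN} are
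\[
h_\ell^{fg}(\lambda)=\sum_{k=0}^{K-1}h_{\ell k}^{fg}\Big(1-\frac{\lambda}{2D}\Big)^k,\qquad \sum_{g,k}|h_{\ell k}^{fg}|\le1 .
\]
Then, for $\|\bx\|_\infty\le1$, \eqref{eqn:tail} and \eqref{eqn:main} hold with $10\eps$ in place of $\eps$. In particular, no output changes by more than $6(2+\sqrt{\log N})\eps$, for any $K$, $L$ and $D$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:taps}.
\end{proof}

\noindent For training, Thm.~\ref{thm:taps} identifies the node-wise counterpart of the penalty on $|\lambda h'(\lambda)|$ proposed in \cite{GBR19}. It is the sum of the absolute taps in the basis of lazy diffusions, in which a distant tap costs no more than a near one.

Finally, the proof of Thm.~\ref{thm:GNN} gives two extensions. Since it treats each filter separately, each filter may have its own graph and its own $\eps$-reweighting. It also applies to the GSOs $\mathbf{M}^{-1}\bS$ and $\mathbf{M}^{-1}\hS$ for a common positive matrix $\mathbf{M}=\diag(m_i)$, such as the nominal degree matrix. One gives node $i$ the weight $\pi_i=m_i/\sum_jm_j$ in the potential, and \eqref{eqn:main} holds at node $i$ with $\log(1/\pi_i)$ in place of $\log N$.

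\section{The Worst Case}\label{sec:worst}

Let $\Delta(N,\eps)$ be the supremum of $\|\Phi(\bS,\bx)-\Phi(\hS,\bx)\|_\infty$ over all Laplacians on $N$ nodes, all $\eps$-reweightings, all diffusion GNNs and all inputs with $\|\bx\|_\infty\le1$. We compare it with its simplest instance, one heat kernel under an edge dilation:
\[
\Delta_0(N,\eps)=\sup\Big\{\|e^{-\bS}\bx-e^{-\rho\bS}\bx\|_\infty:\ \bS\text{ a Laplacian on $N$ nodes},\ 1\le\rho\le e^\eps,\ \|\bx\|_\infty\le1\Big\}.
\]

\begin{theorem}[Exact stability law]\label{thm:law}
As $N\to\infty$, uniformly in $\eps>0$,
\[
\frac{\Delta(N,\eps)}{2\erf(\eps\sqrt{\log N}/4)}\to1\qquad\text{and}\qquad\frac{\Delta_0(N,\eps)}{2\erf(\eps\sqrt{\log N}/4)}\to1 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:law}.
\end{proof}

\noindent Theorem~\ref{thm:law} describes the whole transition from stability to instability. When $\eps\sqrt{\log N}\to0$, the worst change is asymptotic to $\eps\sqrt{(\log N)/\pi}$. When $\eps\sqrt{\log N}\to\infty$, an output can cross nearly the entire range $[-1,1]$. At every scale, depth, width, nonlinearities and a separate adversarial error on each edge together add only a factor $1+o(1)$ to the linear worst case. The edge dilation, which serves as an illustration in \cite{GBR19}, is therefore asymptotically the worst reweighting.

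The extremal graphs consist of levels whose sizes grow by a ratio slightly above $1$. A diffusion on such a graph drifts across a number of levels proportional to $\log N$, and spreads over a number proportional to $\sqrt{\log N}$. A dilation changes the distance traveled by a fraction $\eps$, and the error function in \eqref{eqn:law} comes from comparing the two resulting Gaussian profiles.

\section{Conclusions}\label{sec:conclusions}

We studied how much the output of a GNN at one node can change when all the edge weights carry a relative error $\eps$. We showed that the spectral conditions used for Euclidean stability allow a sensitivity of order about $\sqrt N$ at a node, and we characterized the filters that preserve the range of a signal. For GNNs built from these filters, we proved that the worst change is asymptotically $2\erf(\eps\sqrt{\log N}/4)$, with no dependence on depth or width. The results concern Laplacians of undirected graphs, and do not cover the adjacency matrix. The proof also needs the two diffusions to share their invariant measure, so we leave open whether a depth-free bound holds when the GSO is renormalized by the perturbed degrees.

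\appendix

\section{Proof of Proposition~\ref{prop:failure}}\label{app:failure}

(a) Take the complete graph with weights $1/N$, so that $\bS=\bI-\mathbf{1}\mathbf{1}^\Tr/N$. Let $x_1=0$, and let the other entries of $\bx$ be $\pm1$ with sum zero. Change only the edges at node $1$, to $\hat w_{1j}=(1+x_j)/N$. Then
\[
\mathbf{B}:=\hS-\bS=\frac1N\big(\diag(\bx)-\be_1\bx^\Tr-\bx\be_1^\Tr\big),\qquad\|\mathbf{B}\|\le\frac{1+\sqrt{N-1}}{N}\le\frac2{\sqrt N}.
\]
Since $\mathbf{B}\mathbf{1}=0$, we have $\mathbf{B}\bS=\bS\mathbf{B}=\mathbf{B}$, and we may take $\bE=\mathbf{B}/2$. The signal $e^{-\bS}\bx=e^{-1}\bx$ vanishes at node $1$. On the other hand, $e^{-\hS}\bx=e^{-1}e^{-\mathbf{B}}\bx$ and
\[
[e^{-\mathbf{B}}\bx]_1=-[\mathbf{B}\bx]_1+O(\|\mathbf{B}\|^2\|\bx\|)=\frac{N-1}{N}+O(N^{-1/2}).
\]

(b) Let the depth be $n$, so that $N=2^{n+1}-1$. Call a signal \emph{radial} if it depends only on the distance $k$ to the root. Let $\bv$ be the radial signal $v_k=(-1/2)^{\lceil k/2\rceil}$. The identities $v_1=-v_0/2$, $v_{k-1}+2v_{k+1}=0$ and $v_{n-1}=-2v_n$, the last for odd $n$, give $\bS\bv=3\bv$. Moreover, $\|\bv\|^2=3(n+1)/4$, and the leaves alone give $\|\bv\|_1\ge\sqrt N/2$. Radial signals are invariant under $\bS$, and a radial eigenvector is determined by its eigenvalue and its value at the root. Hence the projection of the indicator of the root on the eigenspace of $3$ is $\bv/\|\bv\|^2$.

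For $0<\kappa\le1$ let $h(\lambda)=\frac15(\lambda-3)e^{-(\lambda-3)^2/\kappa^2}$. Then $|h|\le1/10$ and $|\lambda h'(\lambda)|\le4/5$ on $\mathbb{R}$. The identity
\[
\frac{\lambda_1+\lambda_2}{2}\cdot\frac{h(\lambda_2)-h(\lambda_1)}{\lambda_2-\lambda_1}=\frac{\lambda_2h(\lambda_2)-\lambda_1h(\lambda_1)}{\lambda_2-\lambda_1}-\frac{h(\lambda_1)+h(\lambda_2)}{2}
\]
shows that $h$ is integral Lipschitz with constant $\sup|\lambda h'|+2\sup|h|\le1$. As $\kappa\to0$, the function $\lambda h'(\lambda)$ tends to $3/5$ at $\lambda=3$ and to $0$ elsewhere. For $\bx=\operatorname{sign}(\bv)$, the derivative in the statement is therefore
\[
[\bS h'(\bS)\bx]_i\ \longrightarrow\ \frac35\,\frac{\|\bv\|_1}{\|\bv\|^2}\ \ge\ \frac{2\sqrt N}{5(n+1)},
\]
and a small enough $\kappa$ gives the claim.\qed

\section{Proof of Theorem~\ref{thm:filters}}\label{app:filters}

The matrices $e^{-t\bS}$ are stochastic, so \eqref{eqn:bank} implies \eqref{eqn:range}.

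Conversely, assume \eqref{eqn:range}. Fix distinct positive numbers $\alpha_0,\dots,\alpha_n$ and set $\alpha_{-1}=\alpha_{n+1}=0$. Take the $m$-ary tree of depth $n+1$, with weight $\alpha_k/m$ on the edges between depths $k$ and $k+1$. On radial signals its Laplacian acts as the matrix $\mathbf{J}_m$ given by
\[
[\mathbf{J}_m\bx]_k=\alpha_k(x_k-x_{k+1})+\frac{\alpha_{k-1}}{m}(x_k-x_{k-1}),\qquad k=0,\dots,n+1 .
\]
As $m\to\infty$, this matrix tends to the upper bidiagonal matrix $\mathbf{J}$ with diagonal entries $\alpha_k$ and superdiagonal entries $-\alpha_k$. The eigenvalues of $\mathbf{J}_m$ are nonnegative and tend to those of $\mathbf{J}$, which are distinct. Lagrange interpolation thus gives $h^g(\mathbf{J}_m)\to h^g(\mathbf{J})$. In terms of divided differences,
\[
[h^g(\mathbf{J})]_{0k}=(-1)^k\alpha_0\cdots\alpha_{k-1}\,h^g[\alpha_0,\dots,\alpha_k],
\]
as one checks on monomials. Apply \eqref{eqn:range} at the root to the radial signals whose entries are the signs of these numbers. Let $m\to\infty$, then let all the $\alpha_0,\dots,\alpha_n$ tend to $\alpha>0$, and finally let $n\to\infty$. We obtain
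\begin{equation}\label{eqn:widder}
\sum_g\sum_{k\ge0}\frac{\alpha^k}{k!}\big|(h^g)^{(k)}(\alpha)\big|\le1\qquad\text{for all }\alpha>0 .
\end{equation}

The rest is the classical inversion of the Laplace transform \cite{Widder}. By \eqref{eqn:widder}, each $h^g$ is real analytic on $(0,\infty)$ and its Taylor series at $\alpha$ converges on $(0,2\alpha)$. The series therefore equals $h^g$ there. The measures
\[
\mu^g_\alpha=\sum_{k\ge0}\frac{(-\alpha)^k}{k!}(h^g)^{(k)}(\alpha)\,\delta_{k/\alpha}
\]
have total variations that sum to at most $1$. For $\lambda>0$, their Laplace transforms are $h^g(\alpha-\alpha e^{-\lambda/\alpha})$, which tend to $h^g(\lambda)$ as $\alpha\to\infty$. Since $e^{-t\lambda}$ vanishes as $t\to\infty$, weak-$*$ limits $\mu^g$ along a subsequence satisfy \eqref{eqn:bank} for $\lambda>0$. The case $\lambda=0$ follows by continuity.\qed

\section{Proof of Theorem~\ref{thm:GNN}}\label{app:GNN}

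We use the notation of \eqref{eqn:Psi} and denote partial derivatives by subscripts.

\begin{lemma}[The function $\Psi$]\label{lem:Psi}
Equation \eqref{eqn:Psi} defines a smooth, convex and nonnegative function on $(-1,1)^2$. It satisfies $\Psi(x,y)=\Psi(y,x)=\Psi(-x,-y)$ and
\begin{equation}\label{eqn:hessian}
\Psi_{11}>0,\qquad\Psi_{22}>0,\qquad\Psi_{12}<0,\qquad\Psi_{11}\Psi_{22}=c^2\,\Psi_{12}^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $u=(ca-b)/s$ and $v=(cb-a)/s$. Since $c^2-s^2=1$, we have $u^2+b^2=v^2+a^2$. Also, $da/dx=\frac{\sqrt\pi}{2}e^{a^2}$ and $db/dy=\frac{\sqrt\pi}{2}e^{b^2}$. The Jacobian of $(G(u),G(v))$ with respect to $(x,y)$ is therefore
\[
\frac{\sqrt\pi}{2s}\begin{pmatrix}c\,e^{u^2+a^2}&-e^{u^2+b^2}\\[2pt]-e^{v^2+a^2}&c\,e^{v^2+b^2}\end{pmatrix}.
\]
This matrix is symmetric, so $\Psi$ exists and has it as its Hessian. This gives \eqref{eqn:hessian}, and convexity follows from $c>1$. The symmetries follow from \eqref{eqn:Psi}, because $G$ and $\erf^{-1}$ are odd. The gradient vanishes at the origin, so $\Psi\ge0$.
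\end{proof}

\begin{lemma}[Diffusions]\label{lem:diffusion}
Let $\hS$ be an $\eps$-reweighting of $\bS$ and let $\bx,\by\in(-1,1)^N$. Then $V_\eps(e^{-t\bS}\bx,e^{-t\hS}\by)\le V_\eps(\bx,\by)$ for all $t\ge0$.
\end{lemma}
\begin{proof}
Let $z_i=(x_i,y_i)$ now denote the two values at node $i$ and time $t$. These points stay in $(-1,1)^2$. Grouping terms by edges gives
\[
-N\frac{dV_\eps}{dt}=\sum_{i<j}\Big[w_{ij}(x_i-x_j)\big(\Psi_1(z_i)-\Psi_1(z_j)\big)+\hat w_{ij}(y_i-y_j)\big(\Psi_2(z_i)-\Psi_2(z_j)\big)\Big].
\]
Fix an edge with weights $w,\hat w$, and let $(\xi,\eta)=z_i-z_j$. Its term is the average, over the segment from $z_j$ to $z_i$, of
\[
w\,\Psi_{11}\,\xi^2+(w+\hat w)\,\Psi_{12}\,\xi\eta+\hat w\,\Psi_{22}\,\eta^2 .
\]
Def.~\ref{def:reweighting} gives $w+\hat w\le2c\sqrt{w\hat w}$. By \eqref{eqn:hessian}, it follows that $(w+\hat w)^2\Psi_{12}^2\le4w\hat w\,\Psi_{11}\Psi_{22}$. The quadratic form is thus nonnegative.
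\end{proof}

\begin{lemma}[Activations]\label{lem:activation}
If $\sigma$ is Lipschitz with constant $1$ and $\sigma(0)=0$, then $\Psi(\sigma(x),\sigma(y))\le\Psi(x,y)$ for all $x,y\in(-1,1)$.
\end{lemma}
\begin{proof}
By the symmetries of $\Psi$, it suffices to treat the following two cases.

Suppose that $x\ge0\ge y$. The point $(\sigma(x),\sigma(y))$ lies in the rectangle with vertices $\pm(x,y)$ and $\pm(x,-y)$. Since $\Psi$ is convex and even, it is enough to show that $\Psi(x,-y)\le\Psi(x,y)$. The function $\Psi(0,\cdot)$ is even, so
\[
\Psi(x,-y)-\Psi(x,y)=\int_0^x\!\!\int_{y}^{-y}\Psi_{12}(\xi,\eta)\,d\eta\,d\xi\le0 .
\]

Suppose now that $x\ge y\ge0$, and let $d=x-y$. We have $|\sigma(y)|\le y$ and $|\sigma(x)-\sigma(y)|\le d$. Hence $(\sigma(x),\sigma(y))$ lies in the parallelogram with vertices $\pm(y+d,y)$ and $\pm(y-d,y)$, all of which are in $(-1,1)^2$. It is enough to show that
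\[
\Psi(y+d,y)-\Psi(y-d,y)=\int_0^d\big[\Psi_1(y+t,y)+\Psi_1(y-t,y)\big]\,dt\ \ge\ 0 .
\]
Write $A=\erf^{-1}$. As $G$ is odd and increasing, the integrand is nonnegative whenever
\[
c\,\big(A(y+t)+A(y-t)\big)\ge2A(y).
\]
The derivative $A'$ is even and increasing on $[0,1)$, and $|y-t|\le y+t$. So $A(y+t)+A(y-t)$ is nondecreasing in $t$, and is at least $2A(y)\ge0$. The required inequality follows from $c\ge1$.
\end{proof}

\begin{lemma}[Size of $\Psi$]\label{lem:size}
Let $\tau=\tanh(\eps/4)$, $x,y\in(-1,1)$ and $r\ge0$.
\begin{enumerate}
\item[(a)] $\Psi(x,x)\le\eps/(2\sqrt\pi)$.
\item[(b)] If $|x-y|\ge2\erf\big((2+r)\sinh(\eps/4)\big)$, then $\Psi(x,y)\ge\frac{2\tau}{\sqrt\pi}(e-1)e^{r^2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Note that $(c-1)/s=\tau$ and $(c+1)/s=1/\tau$.

(a) Integrating \eqref{eqn:Psi} along the diagonal gives
\[
\Psi(x,x)\le\frac4{\sqrt\pi}\int_0^\infty G(\tau a)e^{-a^2}da .
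\]
As a function of $\tau$, the integral vanishes at $0$ and has derivative $\int_0^\infty ae^{-(1-\tau^2)a^2}da=\frac1{2(1-\tau^2)}$. It therefore equals $\frac12\operatorname{artanh}\tau=\eps/8$.

(b) The values of $\Psi$ at $(x,y)$ and $(-y,-x)$ agree. By convexity, and then by integrating \eqref{eqn:Psi} along the antidiagonal,
\[
\Psi(x,y)\ge\Psi\Big(\frac{x-y}2,\frac{y-x}2\Big)\ge\frac4{\sqrt\pi}\int_0^{(2+r)\sinh(\eps/4)}G(a/\tau)e^{-a^2}da .
\]
For $u>0$ we have $G(u)\ge\int_0^u\frac tue^{t^2}dt=(e^{u^2}-1)/(2u)$. Since $\tau^{-2}-1=1/\sinh^2(\eps/4)$, this gives
\[
G(a/\tau)e^{-a^2}\ge\frac{\tau}{2a}\Big(e^{a^2/\sinh^2(\eps/4)}-1\Big).
\]
After the substitution $a=\zeta\sinh(\eps/4)$ we obtain
\[
\Psi(x,y)\ge\frac{2\tau}{\sqrt\pi}\int_0^{2+r}\frac{e^{\zeta^2}-1}{\zeta}\,d\zeta .
\]
The integrand is increasing. The interval $[1+r,2+r]$ alone thus contributes at least
\[
\frac{e^{(1+r)^2}-1}{1+r}\ge(e-1)e^{r^2}\frac{e^{2r}}{1+r}\ge(e-1)e^{r^2}.\qedhere
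\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:GNN}]
Assume first that $\|\bx\|_\infty<1$. By \eqref{eqn:range}, all features have entries in $(-1,1)$, both before and after the activations. Let $\hat\bx_\ell^f$ be the features computed on $\hS$, and let
\[
U_\ell=\max_fV_\eps(\bx_\ell^f,\hat\bx_\ell^f).
\]
By \eqref{eqn:bank}, the pair of signals that enters $\sigma_\ell^f$ in the two networks is an average, with respect to a probability measure, of the pair $(\mathbf0,\mathbf0)$ and the pairs
\[
\pm\big(e^{-t\bS}\bx_{\ell-1}^g,\ e^{-t\hS}\hat\bx_{\ell-1}^g\big).
\]
Each of these has potential at most $U_{\ell-1}$, by Lemmas~\ref{lem:Psi} and~\ref{lem:diffusion}. So does their average, by Jensen's inequality. Lemma~\ref{lem:activation} then gives $U_\ell\le U_{\ell-1}$. The two networks have the same input, so Lemma~\ref{lem:size}(a) yields
\[
V_\eps(\by,\hat\by)\le U_L\le U_0\le\frac{\eps}{2\sqrt\pi}.
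\]
Since $\Psi\ge0$, Lemma~\ref{lem:size}(b) bounds the number of nodes counted in \eqref{eqn:tail} by
\[
\frac{\eps/4}{\tanh(\eps/4)}\cdot\frac{Ne^{-r^2}}{e-1}\ \le\ \frac{\coth1}{e-1}\,Ne^{-r^2}\ <\ Ne^{-r^2},
\]
where we used $\eps\le4$.

If $\|\bx\|_\infty=1$, then by continuity every node counted in \eqref{eqn:tail} for $\bx$ is also counted for $\rho\bx$ when $\rho<1$ is close to $1$. So \eqref{eqn:tail} holds in this case too. Taking $r=\sqrt{\log N}$ gives \eqref{eqn:main}.
\end{proof}

\section{Proof of Theorem~\ref{thm:taps}}\label{app:taps}

Let $\bT=\bI-\bS/(2D)$ and $\hat\bT=\bI-\hS/(2D)$, which are stochastic matrices. We show that
\begin{equation}\label{eqn:step}
V_{10\eps}(\bT\bx,\hat\bT\by)\le V_{10\eps}(\bx,\by)\qquad\text{for all }\bx,\by\in(-1,1)^N.
\end{equation}
The proof of Thm.~\ref{thm:GNN} then applies with the powers $\bT^k$ and $\hat\bT^k$ in place of the heat kernels.

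For an edge $\gamma=\{i,j\}$, let $\bQ_\gamma=(\be_i-\be_j)(\be_i-\be_j)^\Tr$. Set $p_\gamma=w_{ij}/(2D)$, $\hat p_\gamma=\hat w_{ij}/(2D)$ and $m_\gamma=\min(p_\gamma,\hat p_\gamma)$. The numbers $m_\gamma$ at any node sum to at most $1/2$, so $\bT_0=\bI-2\sum_\gamma m_\gamma\bQ_\gamma$ is doubly stochastic.

Edmonds' theorem \cite{Edmonds} states that a nonnegative vector indexed by the edges is a convex combination of indicators of matchings if its sum at each node is at most $1$ and its sum inside each odd set $\mathcal U$ of nodes is at most $(|\mathcal U|-1)/2$. The vector $(\frac43m_\gamma)_\gamma$ qualifies, since its sum at each node is at most $2/3$ and $|\mathcal U|/3\le(|\mathcal U|-1)/2$ for $|\mathcal U|\ge3$. So there is a random matching $\mathcal M$ that contains each edge $\gamma$ with probability $\frac43m_\gamma$. With $\alpha_\gamma=\frac54p_\gamma/m_\gamma-1$, we have
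\begin{equation}\label{eqn:matching}
\bT=\frac25\bT_0+\frac35\,\mathbb{E}\Big[\bI-\sum_{\gamma\in\mathcal M}\alpha_\gamma\bQ_\gamma\Big].
\end{equation}
The same identity holds for $\hat\bT$, with the same $\bT_0$ and $\mathcal M$ and with $\hat\alpha_\gamma=\frac54\hat p_\gamma/m_\gamma-1$.

Let $z=5(e^\eps-1)\le5.3\eps\le0.53$. Both $1-2\alpha_\gamma$ and $1-2\hat\alpha_\gamma$ lie in $[(1-z)/2,1/2]$. The edges of $\mathcal M$ are disjoint and $\bQ_\gamma^2=2\bQ_\gamma$, so
\[
\bI-\sum_{\gamma\in\mathcal M}\alpha_\gamma\bQ_\gamma=\exp\Big(-\sum_{\gamma\in\mathcal M}t_\gamma\bQ_\gamma\Big),\qquad t_\gamma=-\tfrac12\log(1-2\alpha_\gamma),
\]
and likewise with $\hat\alpha_\gamma$ and $\hat t_\gamma$. The ratio of the larger of $t_\gamma,\hat t_\gamma$ to the smaller is at most
\[
1-\frac{\log(1-z)}{\log2}\le1+\frac{z+z^2}{\log2}\le1+7.7\eps+41\eps^2\le e^{10\eps}.
\]
For each $\mathcal M$, the two matrices are thus the heat kernels of a weighted matching and of a $10\eps$-reweighting of it. By Lemma~\ref{lem:diffusion}, this pair does not increase $V_{10\eps}$. Neither does the pair $(\bT_0,\bT_0)$, by Jensen's inequality. Convexity and \eqref{eqn:matching} now give \eqref{eqn:step}.\qed

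\section{Proof of Theorem~\ref{thm:law}}\label{app:law}

Write $\Lambda=\log N$. By passing to subsequences, it suffices to prove the two limits along any sequence with $N\to\infty$ and $\eps\sqrt\Lambda\to\theta\in[0,\infty]$. Since $\Delta_0\le\Delta$, we need an upper bound on $\Delta$ and a lower bound on $\Delta_0$.

\medskip\noindent\emph{Upper bound.} If $\theta<\infty$, then $\eps\to0$ and $(2+\sqrt\Lambda)\sinh(\eps/4)=(1+o(1))\eps\sqrt\Lambda/4$. The bound follows from \eqref{eqn:main} and the concavity of $\erf$ on $[0,\infty)$. If $\theta=\infty$, it follows from $\Delta\le2$.

\medskip\noindent\emph{Lower bound for $0<\theta<\infty$.} Fix $q>1$ and $\beta\in(0,1)$, and let $n=\lfloor\beta\Lambda/\log q\rfloor$. Take levels $k=0,\dots,n$, with $n_k=\lceil\Lambda^2q^k\rceil$ nodes at level $k$. This uses $O(\Lambda^2N^\beta)$ nodes, which is at most $N$ for large $N$. Leave the remaining nodes isolated. Join each node of level $k$ to each node of level $k+1$ by an edge of weight $q/n_{k+1}$, and let $\bS$ be the Laplacian.

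The value $[e^{-t\bS}\bx]_i$ is the expectation of $\bx$ at the position, at time $t$, of the walk that starts at $i$ and has the edge weights as its jump rates. The level of this walk is a Markov chain. From a level $0<k<n$, it moves up at rate $q$ and down at rate $qn_{k-1}/n_k=1+O(\Lambda^{-2})$.

Choose $i$ at level $k_0=\lfloor(1-\beta)n/2\rfloor$, and set $t_*=\beta n/(q-1)$ and $t_\pm=e^{\pm\eps/2}t_*$. Let $Z_t$ be the walk on $\mathbb{Z}$ that starts at $k_0$, moves up at rate $q$ and moves down at rate $1$. It has mean $k_0+(q-1)t$ and variance $(q+1)t$. Up to time $t_+$, its mean stays between $k_0$ and $(1+\beta)n/2+o(n)$. By Doob's maximal inequality, $Z_t$ stays strictly between $0$ and $n$ during this time with probability $1-o(1)$. Away from these two levels, the jump rates of the two chains differ by $O(\Lambda^{-2})$, and $t_+=O(\Lambda)$. They can therefore be coupled to agree up to time $t_+$ with probability $1-o(1)$.

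Let $\bx$ equal $1$ on the levels above $k_0+(q-1)t_*$ and $-1$ elsewhere. At the times $t_\pm$, the mean of $Z_t$ exceeds this threshold by
\[
\frac{(q-1)(t_\pm-t_*)}{\sqrt{(q+1)t_\pm}}\ \longrightarrow\ \pm\nu,\qquad \nu=\frac{\theta\beta}{2}\sqrt{\frac{q-1}{(q+1)\log q}},
\]
standard deviations. The central limit theorem gives $[e^{-t_\pm\bS}\bx]_i\to\pm\erf(\nu/\sqrt2)$. Since $t_-\bS$ is a Laplacian and $t_+\bS=e^\eps t_-\bS$, we conclude that $\liminf\Delta_0(N,\eps)\ge2\erf(\nu/\sqrt2)$. As $\beta\uparrow1$ and $q\downarrow1$, the number $\nu/\sqrt2$ tends to $\theta/4$. Hence
\begin{equation}\label{eqn:lower}
\liminf\Delta_0(N,\eps)\ge2\erf(\theta/4).
\end{equation}

\medskip\noindent\emph{Lower bound for $\theta=\infty$.} The function $\Delta_0$ is nondecreasing in $\eps$. Applying \eqref{eqn:lower} with arbitrarily large finite values of $\theta$ gives $\Delta_0(N,\eps)\to2$.

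\medskip\noindent\emph{Lower bound for $\theta=0$.} Splitting a dilation into $k$ equal factors shows that $\Delta_0(N,k\eps)\le k\Delta_0(N,\eps)$ for every positive integer $k$. Fix $\theta'>0$ and take $k=\lceil\theta'/(\eps\sqrt\Lambda)\rceil$, so that $k\eps\sqrt\Lambda\to\theta'$. By \eqref{eqn:lower},
\[
\liminf\frac{\Delta_0(N,\eps)}{\eps\sqrt\Lambda}\ge\frac{2\erf(\theta'/4)}{\theta'}.
\]
The right side tends to $1/\sqrt\pi$ as $\theta'\to0$. Since $2\erf(\eps\sqrt\Lambda/4)\le\eps\sqrt{\Lambda/\pi}$, this completes the proof.\qed

\end{document}
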